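# White noise as quenched heterogeneity in quadratic integrate-and-fire neurons: steady states beyond the Cauchy case, and rigidity under periodic input

Claude

*Autonomous unpublished manuscript*

**Abstract.** In infinite populations of quadratic integrate-and-fire (QIF) neurons, Cauchy white noise has exactly the same collective effect as Lorentzian heterogeneity. This equivalence has been regarded as a peculiarity of the Cauchy law. Here we show that, for steady states, it holds far more widely. At every constant input, Gaussian white noise gives exactly the firing rate and mean voltage of one explicit noiseless population. Its currents follow a 3/2-stable law whose random scale is set by the area of a Brownian excursion. A heterogeneity with the same steady firing rates exists for every Lévy white noise with a finite logarithmic moment whose excitatory jumps, if any, have a completely monotone density. None exists for sufficiently infrequent excitatory pulses of fixed size. For periodic input, in contrast, the Cauchy case cannot be extended. If two populations with Lévy white noise, and currents with a finite moment of order 1/2, have the same time-averaged rate under all weak square waves at all mean levels, then they differ at most by an exchange of Cauchy noise for Lorentzian heterogeneity and by the transfer of a constant current.

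## I. Introduction

Neurons in a population differ through their intrinsic parameters and through the fluctuations of their inputs. The first kind of disorder is much easier to treat. For QIF neurons with Lorentzian currents it leads to an exact two-dimensional firing rate model [1]. Building on results for phase oscillators [2], Clusella and Montbrió [3] showed that the same model holds with Cauchy white noise, and that the widths of noise and heterogeneity enter only through their sum. Hence noisy and noiseless networks share their steady states, their oscillations, and their mean number of spikes per cycle. The result has been extended to arbitrary initial conditions [4] and to Cauchy noise combined with non-Lorentzian heterogeneity [5].

For other noises, the known correspondences are approximate. Similar behavior under Gaussian noise and under heterogeneity was observed numerically in [6] and in Appendix D of [1], and reduced models for Gaussian and stable noise rely on truncated expansions [7]. Pietras and Montbrió [8] suggested that the exact equivalence is confined to the Cauchy law, noting that it fails between Gaussian noise and Gaussian heterogeneity. However, an equivalent heterogeneity need not have the same law as the noise.

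In this article we allow the heterogeneity to be arbitrary, and find that the answer depends on the input. For constant input we construct an exactly equivalent heterogeneity for a large class of noises. The class contains Gaussian noise, all stable noises, inhibitory shot noise with a finite logarithmic moment, and excitatory shot noise with exponential amplitudes (Theorem 1). Some condition on the excitatory jumps is necessary (Theorem 2). For periodic input we prove that, among Lévy white noises, the exchange found in [3] is the only one possible, even if only the time-averaged rate has to be preserved (Theorem 3).

Our tools come from disordered quantum systems. The steady firing rate is the integrated density of states of a Schrödinger operator whose potential is minus the noise [9–11], and the steady Cauchy equivalence is the continuum form of Lloyd's solution [12]. Averaging the free density of states over random energy shifts is a classical approximation for smooth potentials [13]. Theorem 1 says that such an average, with a suitable probability law, is exact for many white noises. The Fourier equation and the Brownian excursion formulas that we use are classical [9–11,14,15]. To our knowledge, the existence of this probability law beyond the Cauchy case is new, as are Theorems 2 and 3.

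## II. Populations of QIF neurons with noise and heterogeneity

With time in units of the membrane time constant, each neuron obeys
$$
\dot V=V^2+\eta+I(t)+\xi(t).\tag{1}
$$
It spikes on reaching $+\infty$ and is reset to $-\infty$, so that $V$ lives on a circle. The input $I(t)$ is common to all neurons. The quenched current $\eta$ has law $G$ and characteristic function $\hat G(u)=\mathbb E e^{iu\eta}$. The noise is $\xi=\dot L$, where $L$ is a Lévy process independent of $\eta$:
$$
\mathbb E e^{ikL(t)}=e^{-t\psi(k)},\qquad
\psi(k)=-ib_0k+Dk^2+\int\big(1-e^{ika}+ika\,1_{|a|\le1}\big)\,\nu(da).
$$
Cauchy noise has $\psi=\Gamma|k|$, and Gaussian noise has $\psi=Dk^2$. Jumps with $a>0$ are excitatory.

A *population* is a pair $(\psi,G)$ with $\mathbb E\sqrt{|\eta|}<\infty$. We work in the thermodynamic limit, where population averages are expectations over $\eta$ and $L$.

Equation (1) is defined path by path through $V=-\dot y/y=L-p/y$, where
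$$
\dot y=p-Ly,\qquad \dot p=L(p-Ly)-(I+\eta)y .\tag{2}
$$
The spikes are the zeros of $y$. Let $N(t)$ be the number of spikes in $(0,t]$ of a neuron that starts from reset. By the comparison principle, $N(t)$ increases with the input, and any other initial voltage gives $N(t)$ or $N(t)+1$ spikes. Therefore, for bounded periodic input, the time-averaged rate $\langle r\rangle=\lim_{t\to\infty}\mathbb EN(t)/t$ exists and does not depend on the initial state. Whenever $t$ is a multiple of the period,
$$
\mathbb EN(t)\le t\langle r\rangle\le \mathbb EN(t)+1.\tag{3}
$$
These quantities are finite by Eq. (A2) of Appendix A.

For $\eta=0$ and constant $I$, we denote the rate by $R(I)$. The mean voltage of a stationary law is the principal value
$$
v=\lim_{\epsilon\to0}\mathbb E\,\frac{V}{1+\epsilon^2V^2}.
$$
Stationary laws exist because $V$ is a Feller process on a circle. If $R(I)>0$, the process regenerates at spikes with a finite mean cycle length, and the stationary law is unique.

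A noiseless population, with its excitable neurons at rest, has [1,8]
$$
\pi r-iv=\int\sqrt{I+\eta}\;G(d\eta),
$$
where $\sqrt x=i\sqrt{|x|}$ for $x<0$. We therefore call a probability law $G$ an *equivalent heterogeneity* for the noise if
$$
R(I)=\frac1\pi\int\sqrt{(I+\eta)_+}\;G(d\eta)\qquad\text{for all } I\in\mathbb R .\tag{4}
$$
There is at most one. Indeed, $\int_0^\infty[\sqrt{c_+}-\sqrt{(c-x)_+}\,]\,x^{-3/2}dx=\pi 1_{c>0}$, so Eq. (4) implies
$$
G\big((-I,\infty)\big)=\int_0^\infty\frac{R(I)-R(I-x)}{x^{3/2}}\,dx .
$$
The right-hand side can be formed for any noise. The difficulty is that it need not be monotone in $I$.

## III. Exact equivalent heterogeneity

Let $(X_s)_{0\le s\le1}$ be the standard Brownian excursion, and define
$$
q(k)=\frac{i\psi(k)}{k}\quad(k>0),\qquad \Sigma=\{k\ne0:\ -\pi/4\le\arg k\le0\}.
$$

**Theorem 1.** *Assume that $\int_{|a|>1}\log|a|\,\nu(da)<\infty$, and that on $a>0$ the measure $\nu$ has density*
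$$
\frac12\int_0^\infty \operatorname{erfc}\Big(\frac{a}{2\sqrt h}\Big)\,\Pi(dh)\tag{5}
$$
*for some measure $\Pi\ge0$ on $(0,\infty)$, possibly zero. Then $q$ extends continuously to $\Sigma$, holomorphically in its interior, and*
$$
\hat G_\psi(u)=\mathbb E\exp\Big[iu\int_0^1 q\big(e^{-i\pi/4}\sqrt{2u}\,X_s\big)\,ds\Big],\qquad u>0,\tag{6}
$$
*is the characteristic function of a probability law $G_\psi$ with $\int\sqrt{|\eta|}\,dG_\psi<\infty$. This law is the equivalent heterogeneity of the noise. Whenever $R(I)>0$, it also gives the mean voltage:*
$$
\pi R(I)-iv(I)=\int\sqrt{I+\eta}\;G_\psi(d\eta).\tag{7}
$$

Condition (5) does not restrict the drift, the Gaussian part or the inhibitory jumps. It holds for every completely monotone density, that is, every mixture of exponentials, because
$$
e^{-\lambda a}=\lambda^2\int_0^\infty e^{-\lambda^2h}\operatorname{erfc}\big(a/2\sqrt h\big)\,dh .
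$$

The proof starts from the equation of Frisch and Lloyd [9–11], derived in our setting in Appendix A. If $q$ is integrable near $0$, the characteristic function $\phi(k)=\mathbb Ee^{ikV}$ of any stationary law satisfies
$$
\phi''=(I+q)\phi\quad(k>0),\qquad -\phi'(0^+)=\pi R(I)-iv .\tag{8}
$$
We show that rotating $k$ by $45^\circ$ turns $k^2q(k)$ into a new Lévy exponent, and then solve Eq. (8) along the rotated ray.

### A. Rotation of the Lévy exponent

Put $\nu_h(a)=\frac12\operatorname{erfc}(a/2\sqrt h)$. Integration by parts gives
$$
2\int_0^\infty\sin(ka)\,\nu_h(a)\,da=\frac{1-e^{-hk^2}}k,\qquad 2\int_0^\infty a\,\nu_h(a)\,da=h .
$$
The integral $\int_0^\infty\min(1,a^2)\nu_h\,da$ is comparable to $\min(h^{3/2},h^{1/2})$, which is therefore $\Pi$-integrable.

Let $\mu$ be the image of $\nu$ under $a\mapsto|a|$. Writing $e^{ika}=e^{-ika}+2i\sin ka$ for the excitatory jumps, we obtain
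$$
\begin{aligned}
q(k)=b+iDk&+\frac ik\int_0^\infty\big(1-e^{-ika}-ika\,1_{a\le1}\big)\,\mu(da)\\
&+\frac1{k^2}\int_0^\infty\big(1-e^{-hk^2}-hk^2\,1_{h\le1}\big)\,\Pi(dh).
\end{aligned}\tag{9}
$$
Here $b=b_0+\int[h1_{h\le1}-2\int_0^1a\nu_h\,da]\,\Pi(dh)$ is real. It is finite because the bracket is bounded, and is exponentially small as $h\to0$.

On $\Sigma$, both $ik$ and $k^2$ have nonnegative real part. For $\operatorname{Re}\zeta\ge0$ we have $|1-e^{-\zeta}|\le\min(2,|\zeta|)$ and $|1-e^{-\zeta}-\zeta|\le|\zeta|^2/2$. Thus Eq. (9) provides the extension of $q$, and $|q(k)|\le B(|k|)$ on $\Sigma$, with
$$
B(k)=C(1+k^2)+\int_{a>1}\min\Big(\frac2k,a\Big)\mu(da)+\int_{h>1}\min\Big(\frac2{k^2},h\Big)\Pi(dh).
$$
The logarithmic moment and $\int_{h>1}\sqrt h\,d\Pi<\infty$ give $\int_0^1B(k)\,dk<\infty$.

We next introduce cutoffs. Restrict the inhibitory jumps to $[-n,-1/n]$, restrict $\Pi$ to $[1/n,n]$, and replace the Gaussian part by jumps of size $-1/n$ at rate $2Dn^2$. Let $\mu_n,\Pi_n$ be the resulting measures, and define $q_n$ by Eq. (9) with these measures, the same $b$, and $D=0$. Then:

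- $q_n=i\psi_n/k$ for a Lévy exponent $\psi_n$, so $\operatorname{Im}q_n\ge0$ on $k>0$.
- $q_n$ is entire and bounded on $\Sigma$.
- $q_n\to q$ pointwise on $\Sigma$, and $|q_n(k)|\le B(|k|)$ after enlarging $C$.

At $k=e^{-i\pi/4}\sqrt u$ we have $k^2=-iu$ and $ik=\sqrt{iu}$. Hence $\Phi_n(u):=k^2q_n(k)$ equals
$$
\Phi_n(u)=-ib_nu+\int\sqrt{iu}\,\big(1-e^{-a\sqrt{iu}}\big)\,\mu_n(da)+\int\big(1-e^{ihu}\big)\,\Pi_n(dh),\tag{10}
$$
with $b_n$ real. Functions of $u$ are extended to $u<0$ by complex conjugation.

The first and last terms of Eq. (10) are Lévy exponents. The middle one contains a known Bernstein function [16]: for $\operatorname{Re}s\ge0$,
$$
\sqrt s\,\big(1-e^{-a\sqrt s}\big)=s\int_0^\infty e^{-sx}\tau_a(x)\,dx=\int_0^\infty(1-e^{-sx})\,[-\tau_a'(x)]\,dx,
$$
where $\tau_a(x)=(1-e^{-a^2/4x})/\sqrt{\pi x}$. Since $\tau_a$ is decreasing, $s=iu$ gives the exponent of a process with negative jumps. Thus $\Phi_n$ is a Lévy exponent.

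Let $\hat G_n$ be given by Eq. (6) with $q_n$ in place of $q$. Equivalently,
$$
\hat G_n(u)=\mathbb E\exp\Big[-\int_0^1\frac{\Phi_n(2uX_s^2)}{2X_s^2}\,ds\Big].
$$
For each path $X$, the Riemann sums of the integral are Lévy exponents. Their limit is $O(|u|)$, so it is a Lévy exponent too. Therefore $\hat G_n$ is the characteristic function of a mixture of infinitely divisible laws.

The height of $X$ at a uniform random time has density $4xe^{-2x^2}$. It follows that
$$
|1-\hat G_n(u)|\le u\,\mathbb E\int_0^1B(\sqrt{2u}X_s)\,ds=2\int_0^\infty kB(k)e^{-k^2/u}dk=:\beta(u).\tag{11}
$$
The function $\beta$ is finite, tends to $0$ as $u\to0$, and satisfies
$$
\int_0^1\beta(u)u^{-3/2}du=2\sqrt\pi\int_0^\infty B(k)\operatorname{erfc}(k)\,dk<\infty.\tag{12}
$$
By dominated convergence $\hat G_n\to\hat G_\psi$, and $\hat G_\psi$ also obeys the bound (11). Lévy's continuity theorem shows that it is a characteristic function. Finally, $\int\sqrt{|\eta|}\,dG_\psi$ is a constant multiple of $\int_0^\infty(1-\operatorname{Re}\hat G_\psi)u^{-3/2}du$, which is finite by Eq. (12).

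### B. Solution in terms of Brownian excursions

Fix $n$ and $\operatorname{Im}z>0$. We claim that $\phi''=(z+q_n)\phi$, with $\phi(0)=1$, has a unique bounded solution on $k\ge0$, and that
$$
w_n(z):=-\phi'(0)=e^{i\pi/4}\int_0^\infty\frac{1-e^{iuz}\hat G_n(u)}{2\sqrt\pi\,u^{3/2}}\,du .\tag{13}
$$

If $\phi$ is bounded, so are $\phi''$ and $\phi'$. The inequality $(\operatorname{Im}\bar\phi\phi')'\ge(\operatorname{Im}z)|\phi|^2$ then shows that $\phi\in H^2(0,\infty)$. Let $\mathcal H=-d^2/dk^2+q_n$ with a Dirichlet condition at $0$. Since $\operatorname{Im}q_n\ge0$, both $\mathcal H+z$ and its adjoint are bounded below by $\operatorname{Im}z$, so $\mathcal H+z$ is invertible. The unique bounded solution is thus
$$
\phi=e^{-k}-(\mathcal H+z)^{-1}\big[(q_n+z-1)e^{-k}\big].
$$
In particular $w_n$ is holomorphic in the upper half-plane. So is the right-hand side of Eq. (13). It suffices to compare them at $z=i\lambda$ for large $\lambda>0$.

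Write $z=\kappa^2$, and let
$$
g_\kappa(k,k')=\frac{e^{-\kappa|k-k'|}-e^{-\kappa(k+k')}}{2\kappa}.
$$
For large $|\kappa|$ with $0\le\arg\kappa\le\pi/4$, iteration of $\phi=e^{-\kappa k}-\int g_\kappa q_n\phi$ converges uniformly. It gives $w_n=\kappa+\sum_{m\ge1}(-1)^{m-1}W_m[q_n](\kappa)$, where
$$
W_m[f](\kappa)=\int_{(0,\infty)^m}e^{-\kappa k_1}f(k_1)\,g_\kappa(k_1,k_2)\,f(k_2)\cdots f(k_m)\,e^{-\kappa k_m}\,d^mk .
$$
For real $\kappa>0$, a change of variables shows that
$$
W_m[q_n](\kappa)=\kappa^{1-2m}\,W_m[q_n(\cdot/\kappa)](1).
$$
Both sides are holomorphic in $0<\arg\kappa<\pi/4$ and continuous up to the two boundary rays, so they agree on the whole sector. Consequently,
$$
W_m[q_n]\big(e^{i\pi/4}\sqrt\lambda\big)=e^{i\pi/4}\,W_m[\tilde q]\big(\sqrt\lambda\big),\qquad \tilde q(x)=-iq_n(e^{-i\pi/4}x).
$$

Let $\mathbf n$ be Itô's measure of positive excursions $Y$ of the Brownian motion with generator $d^2/dx^2$. We use its two standard descriptions [15].

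- The length $u$ has density $1/(2\sqrt\pi u^{3/2})$, and given $u$ the path is $Y_t=\sqrt{2u}\,X_{t/u}$.
- The measure is Markovian. Its entrance density, killed transition density and absorption time have the Laplace transforms $e^{-\sqrt\lambda x}$, $g_{\sqrt\lambda}(x,x')$ and $e^{-\sqrt\lambda x}$, respectively.

They give
$$
\sqrt\lambda=\mathbf n\big[1-e^{-\lambda u}\big],\qquad
W_m[\tilde q](\sqrt\lambda)=\frac1{m!}\,\mathbf n\Big[e^{-\lambda u}\Big(\int_0^u\tilde q(Y_t)\,dt\Big)^m\Big].
$$
For large $\lambda>\sup|\tilde q|$ we may sum under the integral, and find
$$
w_n(i\lambda)=e^{i\pi/4}\,\mathbf n\Big[1-\exp\Big(-\lambda u-\int_0^u\tilde q(Y_t)\,dt\Big)\Big].
$$
Conditioning on $u$ yields Eq. (13).

### C. Firing rate and mean voltage

Fix a real $I$. Let $Q_n$ be a stationary voltage law for the noise $\psi_n+|k|/n$, and let $\phi_n$ be its characteristic function. By Eq. (8), $-\phi_n'(0^+)=w_n(I+i/n)$. For real $x$,
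$$
\sqrt x=e^{i\pi/4}\int_0^\infty\frac{1-e^{iux}}{2\sqrt\pi\,u^{3/2}}\,du .
$$
Equations (11)–(13), dominated convergence and Fubini's theorem then give
$$
-\phi_n'(0^+)\longrightarrow\int\sqrt{I+\eta}\;G_\psi(d\eta).
$$

Along a subsequence, $Q_n$ converges weakly on the circle to a law $Q$. The driving processes converge in law to $L$ in Skorokhod space, since their exponents converge. By Eq. (2), $V(t)$ is a continuous function of $V(0)$, of the path $L$ in $L^2(0,t)$, and of $L(t)$. Hence $Q$ is stationary for the noise $\psi$.

Spike times are isolated, so $Q$ has no mass at infinity. Thus $\phi_n$ converges pointwise to the characteristic function $\phi$ of $Q$. Passing to the limit in
$$
\phi_n(1)=1+\phi_n'(0^+)+\int_0^1(1-k)\,\big[I+i/n+q_n(k)\big]\,\phi_n(k)\,dk,
$$
with $|q_n|\le B$, shows that $\phi_n'(0^+)\to\phi'(0^+)$. By Eq. (8), Eq. (7) holds for the stationary law $Q$. Its real part is Eq. (4), and $Q$ is the only stationary law when $R(I)>0$. This proves Theorem 1. ∎

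### D. Gaussian and stable noise

For $\psi=\Gamma|k|^\alpha$ with $0<\alpha\le2$, Eq. (6) becomes
$$
\hat G_\psi(u)=\mathbb E\exp\Big[-\Gamma e^{i\pi(1-\alpha)/4}\,u^{(1+\alpha)/2}\int_0^1\big(\sqrt2X_s\big)^{\alpha-1}ds\Big].
$$
Noise of index $\alpha$ is therefore equivalent to a scale mixture of stable currents of index $(1+\alpha)/2$. The Cauchy law is the fixed point of this map. At $\alpha=1$ the excursion drops out, and we recover the steady states of [3].

For Gaussian noise with $\langle\xi(t)\xi(t')\rangle=2D\delta(t-t')$, the equivalent currents are
$$
\boxed{\ \eta=\big(\sqrt2\,D\mathcal A\big)^{2/3}S,\qquad \mathcal A=\int_0^1X_s\,ds,\qquad \mathbb Ee^{iuS}=e^{(iu)^{3/2}},\ }\tag{14}
$$
with $S$ independent of $\mathcal A$. This law has mean zero and infinite variance, and its heavy tail lies on the side of the silent neurons. Its support is the whole line, so $R(I)>0$ and Eq. (7) holds for every $I$. In particular, Halperin's formula [10] is exactly an average of noiseless rates:
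$$
\frac{D^{1/3}}{\pi^2\big[\mathrm{Ai}^2+\mathrm{Bi}^2\big](-I/D^{2/3})}=\frac1\pi\,\mathbb E\sqrt{(I+\eta)_+}\,.
$$

The density is explicit. If $-\zeta_j$ are the zeros of $\mathrm{Ai}$, then $\mathbb Ee^{-s\mathcal A}=\sqrt{2\pi}\,s\sum_j\exp(-2^{-1/3}\zeta_js^{2/3})$ for $\operatorname{Re}s>0$ [14]. We set $s=\sqrt2De^{-i\pi/4}u^{3/2}$ and invert the Fourier transform term by term, which is allowed because $\sum\zeta_j^{-5/2}<\infty$. This gives
$$
\frac{dG_\psi}{d\eta}=\frac{3D}2\operatorname{Re}\sum_{j\ge1}\frac{e^{-i\pi/4}}{\big(i\eta+e^{-i\pi/6}D^{2/3}\zeta_j\big)^{5/2}}\,.
$$

These identities carry over to coupled networks. The asynchronous states of the network studied in [3] solve $r=R(\bar\eta-Jr)$, where $\bar\eta$ is the common drive and $J$ the coupling. Under the assumptions of Theorem 1, the noisy network and its noiseless counterpart thus have the same steady rates for all $\bar\eta$ and $J$. An additional heterogeneity $G$ is included by replacing $G_\psi$ with $G*G_\psi$.

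### E. Noises without an equivalent heterogeneity

A restriction on the excitatory jumps cannot be avoided.

**Theorem 2.** *Consider Poisson pulses at rate $\rho$, with independent nonzero amplitudes of law $F$. If an equivalent heterogeneity exists along a sequence $\rho\to0$, then there is a measure $\Lambda\ge0$ on $(0,\infty)$ such that*
$$
F\big((x,\infty)\big)=\frac1\pi\int\sqrt{(h-x^2/4)_+}\;\Lambda(dh)\qquad\text{for all }x>0.\tag{15}
$$

The proof is in Appendix B. If excitatory pulses are present, Eq. (15) implies that $F$ has no positive atom and that $\liminf_{x\to0}F((0,x])/x^2>0$. Hence excitatory pulses of fixed size, or with lognormal sizes, have no equivalent heterogeneity once $\rho$ is small enough. Inhibitory pulses with the same sizes have one at every rate, by Theorem 1.

## IV. Periodic input singles out Cauchy noise

Let $\sigma_T$ be the square wave of period $2T$ that equals $+1$ on $[0,T)$ and $-1$ on $[T,2T)$. We drive the population with
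$$
I(t)=I_0+A\,\sigma_T(t).
$$
Then $2T\langle r\rangle$ is the mean number of spikes per cycle, the quantity used in [3] to characterize sparse oscillations.

**Theorem 3.** *Let $(\psi_1,G_1)$ and $(\psi_2,G_2)$ have arbitrary Lévy noises, and currents with $\mathbb E\sqrt{|\eta|}<\infty$. Fix $A_0,T_0>0$. Suppose that the two populations have the same $\langle r\rangle$ for all $I_0\in\mathbb R$, $0<A<A_0$ and $0<T\le T_0$. Then, after possibly swapping them, there are $\Gamma\ge0$ and $b\in\mathbb R$ such that*
$$
\psi_1(k)=\psi_2(k)+\Gamma|k|-ibk,\qquad \hat G_2(u)=\hat G_1(u)\,e^{-\Gamma|u|+ibu}.\tag{16}
$$
*If $\hat G_1$ vanishes on no interval, as for identical neurons, the three values $T=T_0,\,T_0/2,\,T_0/3$ suffice.*

Equation (16) is the exchange of [3]: Cauchy noise of width $\Gamma$ and center $b$ is replaced by Lorentzian currents of the same width and center. In particular, a noisy population can be matched by a noiseless one only if its noise is Cauchy, up to a drift.

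### A. From weak to strong modulation

We first show that equality for small $A$ implies equality for all $A$. The argument uses the complex rotation number of Johnson and Moser [17].

Fix $T$, and let $t$ be a multiple of $2T$. Solve Eq. (2) with the complex input $z+A\sigma_T$, starting from $y(0)=1$ and $p(0)=-i$. A direct computation gives
$$
|y|^2\operatorname{Im}V=-\operatorname{Im}(p\bar y),\qquad \frac d{dt}\big[-\operatorname{Im}(p\bar y)\big]=\operatorname{Im}(z+A\sigma_T)\,|y|^2 .
$$
For $\operatorname{Im}z\ge|\operatorname{Im}A|$, it follows that $y$ never vanishes and $\operatorname{Im}V>0$. Thus
$$
H_t(z,A)=\int_0^tV\,ds=-\log y(t)
$$
is continuous on this domain, is holomorphic in its interior, and has positive imaginary part.

For real $z=I_0$ and real $A$, the function $\operatorname{Im}y$ is a real solution that vanishes at time $0$. It describes a neuron started from reset, so $N(t)=\lfloor\operatorname{Im}H_t/\pi\rfloor$. By Eq. (3),
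$$
\Big|\frac{\mathbb E\operatorname{Im}H_t(I_0,A)}{\pi t}-\langle r\rangle\Big|\le\frac1t .\tag{17}
$$
Together with Eq. (A2) and dominated convergence, this shows that $\langle r\rangle$ is continuous in $I_0$ and is $O(1+\sqrt{|I_0|})$.

For real $A$, the positive harmonic function $z\mapsto\operatorname{Im}H_t$ is the Poisson integral of its boundary values plus a term $\gamma\operatorname{Im}z$. Here $\gamma\ge0$ is the limit of $H_t/z$ along any ray in the upper half-plane. Gronwall's inequality for $|p|+(1+\sqrt{|z|})|y|$ gives $\operatorname{Re}H_t\ge-C(1+\sqrt{|z|})$, with $C$ independent of $z$. Using the ray $\arg z=3\pi/4$, we conclude that $\gamma=0$.

Taking expectations and using Eq. (17), we find for real $A$ and $\operatorname{Im}z>0$ that
$$
\frac{\mathbb E\operatorname{Im}H_t(z,A)}{\pi t}\ \xrightarrow[t\to\infty]{}\ \mathcal P(z,A):=\frac1\pi\int\frac{\operatorname{Im}z}{|I_0-z|^2}\,\langle r\rangle(I_0,A)\,dI_0 .
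$$
For fixed $z$, the left-hand side is bounded at $A=0$ uniformly in $t$. By Harnack's inequality, it is a positive harmonic function of $A$ on the strip $|\operatorname{Im}A|<\operatorname{Im}z$, locally bounded uniformly in $t$. A subsequence therefore converges to a harmonic function on the strip. Hence $\mathcal P(z,\cdot)$ is real-analytic on $\mathbb R$.

The two populations have the same $\mathcal P$ for $0<A<A_0$, and so for all real $A$. Letting $\operatorname{Im}z\to0$, they have the same $\langle r\rangle$ for all $I_0$ and $A$.

### B. Spikes per cycle under strong modulation

We may now choose the levels $I_\pm=I_0\pm A$ freely. We first let $I_-\to-\infty$, and claim that for almost every $I_+$
$$
2T\langle r\rangle\longrightarrow n_T(I_+),\tag{18}
$$
where $n_T(I_+)$ is the value of $\mathbb EN(T)$ under the constant input $I_+$.

For a neuron started from reset, $y(T)$ is a nonzero entire function of $I_+$. By Fubini's theorem, for almost every $I_+$ there is almost surely no spike exactly at time $T$. Fix such an $I_+$ and consider $m$ periods.

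During a lower half-period, $U=V-L$ obeys
$$
\dot U\le2U^2+2\sup_{[0,2mT]}L^2+\eta+I_- .
$$
Suppose that the voltage at the start of this half-period has a finite limit as $I_-\to-\infty$. Then the half-period eventually contains no spike, and the voltage at its end tends to $-\infty$. By continuity of the flow, the next upper half-period eventually has the spike count of a neuron restarted from reset, and its final voltage again has a finite limit.

By induction, $N(2mT)$ converges almost surely to a sum of $m$ counts, each of mean $n_T(I_+)$. It is dominated by the count under the constant input $I_+$. By Eq. (3), every limit point of $2T\langle r\rangle$ lies in $[n_T,n_T+1/m]$. Since $m$ is arbitrary, Eq. (18) follows.

Next we take $I_+=\omega^2+x$, with $\omega=j\pi/T$ and $j\to\infty$ through the integers. We use the phase defined by $V=-\omega\cot\theta$ and $\theta(0)=0$, so that $N(T)=\lfloor\theta(T)/\pi\rfloor$.

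Equation (A1) and Doob's inequality show that $\sup_{t\le T}|\theta(t)-\omega t|\to0$ in probability. We may then replace $\sin^2\theta$ by $\sin^2\omega t$ in Eq. (A1), with an error that is $o(1/\omega)$ in probability. For the martingale part this follows from Itô's isometry, and for the drift and the finitely many large jumps it follows pathwise. Thus
$$
\frac{2\omega}T\big[\theta(T)-j\pi\big]=x+\eta+\frac2T\int_0^T\sin^2(\omega t)\,dL(t)+o_{\mathbb P}(1).
$$
The law of the integral term does not depend on $j$. It is that of a variable $Z_T$, independent of $\eta$, with
$$
\mathbb Ee^{iuZ_T}=e^{-T\psi^\sharp(u/T)},\qquad \psi^\sharp(k)=\int_0^1\psi(2k\sin^2\pi s)\,ds .
$$

With probability tending to one, $N(T)-j+1$ is the indicator of the event $\theta(T)\ge j\pi$. Moreover,
$$
|N(T)-j|\le\Big|N(T)-\frac T\pi\sqrt{(I_++\eta)_+}\Big|+\frac T\pi\sqrt{|x+\eta|},
$$
which is uniformly integrable by Eq. (A2). Altogether, for almost every $x$,
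$$
\lim_{j\to\infty}\ \lim_{I_-\to-\infty}\big[\,2T\langle r\rangle-j+1\,\big]=\mathbb P(x+\eta+Z_T>0).\tag{19}
$$
In this regime any white noise acts as a quenched current $Z_T$. Unlike a true quenched current, its law may depend on the period.

### C. Only Cauchy noise can be exchanged

By Eq. (19), the law of $\eta+Z_T$ is the same for both populations. With $d=\psi_1^\sharp-\psi_2^\sharp$, this means
$$
\hat G_2(u)=\hat G_1(u)\,e^{-T\,d(u/T)}.\tag{20}
$$
The function $\hat G_1$ has no zero on some interval $[0,u_0)$. Taking continuous logarithms there, we see that $Td(u/T)$ does not depend on $T\le T_0$. Given $k,k'>0$, we choose $u$ small and take $T=u/k$ and $T=u/k'$. This gives $d(k)/k=d(k')/k'$.

If $\hat G_1$ vanishes on no interval, continuity shows that $Td(u/T)$ is the same for the three stated values of $T$, for all $u$. Then the continuous function $d(k)/k$ is invariant under $k\mapsto2k$ and $k\mapsto3k$. It is again constant, because $\log2/\log3$ is irrational.

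In both cases $d(k)=(\Gamma-ib)k$ for $k>0$, with real $\Gamma$ and $b$. Put $f(k)=\psi_1(k)-\psi_2(k)-(\Gamma-ib)k$. Then, for every $k>0$,
$$
0=\int_0^1f(2k\sin^2\pi s)\,ds=\frac1\pi\int_0^{2k}\frac{f(x)}{\sqrt x}\,\frac{dx}{\sqrt{2k-x}} .
$$
Uniqueness for Abel's integral equation gives $f=0$. Together with Eq. (20), this is Eq. (16), and swapping the populations if necessary makes $\Gamma\ge0$. This proves Theorem 3. ∎

Equation (19) also gives a lower bound on the error made by any noiseless description of Gaussian noise.

**Corollary.** *Consider any population whose noise has $D>0$, any noiseless population, and any $\epsilon>0$. There is a square-wave input, in general of large amplitude, for which their mean numbers of spikes per cycle differ by more than $1/2-\epsilon$.*

Indeed, $\psi(k)/k^2\to D$ as $|k|\to\infty$, so $\sqrt T\,Z_T$ converges in law to a centered Gaussian of variance $3D$ as $T\to0$. For the noisy population, the right-hand side of Eq. (19) thus tends to $1/2$ at each fixed $x$. For the noiseless one it does not depend on $T$, and it is below $\epsilon/2$ when $x$ is sufficiently negative. It remains to choose such an $x$ for which Eq. (19) holds along a sequence $T\to0$. ∎

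## V. Conclusions

The equivalence found by Clusella and Montbrió [3] has a steady part and a dynamical part, and the two have different scopes. The steady part extends to Gaussian noise and to the whole class of Theorem 1, once the heterogeneity is allowed to have a different law from the noise. For these noises, no measurement of the steady population rate can separate noise from heterogeneity. The dynamical part has no extension among Lévy white noises. Time-averaged responses to weak square waves already determine both kinds of disorder, up to the Cauchy exchange.

Two questions remain open. First, we have not closed the gap between the sufficient condition (5) and the low-rate necessary condition (15). Second, Theorem 1 identifies the steady states of two networks but says nothing about their stability, while Theorem 3 concerns imposed inputs. We do not know how far apart the Hopf boundaries of a network with Gaussian noise and of its counterpart (14) can be.

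## Appendix A: Phase equation and stationary states

Let the total current $c=I+\eta$ be constant. For $\omega\ge1$, write $V=-\omega\cot\theta$, with $\theta$ lifted to the real line. Spikes are the crossings of multiples of $\pi$, which occur only upward.

A jump $a$ of $L$ moves the phase by $K(\theta,a/\omega)$, where $K(\theta,x)$ is the displacement under the time-$x$ flow of the vector field $\sin^2\theta$. Hence
$$
|K|\le\min(\pi,|x|),\qquad |K-x\sin^2\theta|\le x^2/2 .
$$
Let $L^0$ be $L$ without its jumps $a_s$ of modulus greater than $1$. It is a drift plus a martingale, and has moments of all orders. The phase is a smooth function of $L$ and of the absolutely continuous angle of $(y,p)$, so Itô's formula applies through the spikes. It gives
$$
\begin{aligned}
\theta(t)-\theta(0)=\omega t&+\frac1\omega\int_0^t\sin^2\theta(s^-)\,\big[(c-\omega^2)\,ds+dL^0(s)\big]\\
&+\sum_{s\le t,\ |a_s|>1}K\big(\theta(s^-),a_s/\omega\big)+\mathcal R(t),
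\end{aligned}\tag{A1}
$$
where $|\mathcal R(t)|\le[L^0]_t/(2\omega^2)$ and $[L^0]$ is the quadratic variation.

For $c\ge1$, choose $\omega=\sqrt c$. All terms after $\omega t$ are then bounded in mean square, uniformly in $c$. For $c<1$, the count is at most the one for $c=1$. Therefore, for each $t$,
$$
\sup_{c\in\mathbb R}\ \mathbb E\,\Big|N(t)-\frac t\pi\sqrt{c_+}\Big|^2<\infty .\tag{A2}
$$

We now prove Eq. (8). Let $\eta=0$ and let $V$ be stationary. The phase has stationary increments, and $\theta(t)-\theta(0)$ differs from $\pi N(t)$ by at most $2\pi$. Hence $\mathbb E[\theta(1)-\theta(0)]=\pi R(I)$ for every $\omega$. Taking expectations in Eq. (A1) and letting $\omega=1/\epsilon\to\infty$, we obtain
$$
\pi R(I)=\lim_{\omega\to\infty}\omega\,\mathbb E\cos^2\theta=\lim_{\epsilon\to0}\mathbb E\frac{\epsilon V^2}{1+\epsilon^2V^2}.\tag{A3}
$$

For $\chi\in C_c^\infty(0,\infty)$, the function $\int\chi(k)e^{ikV}dk/(ik)$ is a Schwartz function of $V$, and so is smooth on the circle. The generator applied to it has stationary mean zero, that is,
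$$
\int_0^\infty\big[-\chi''+(I+q)\chi\big]\,\phi\,dk=0 .
$$
Since $q$ and $\phi$ are continuous, $\phi''=(I+q)\phi$ holds classically on $k>0$. If $q$ is integrable near $0$, then $\phi'(0^+)$ exists and
$$
\mathbb E\frac{V+i\epsilon V^2}{1+\epsilon^2V^2}=\frac1{i\epsilon}\int_0^\infty e^{-x}\big[\phi(\epsilon x)-1\big]dx\ \xrightarrow[\epsilon\to0]{}\ -i\phi'(0^+).
$$
With Eq. (A3), this shows that $v$ exists and completes the proof of Eq. (8).

## Appendix B: Shot noise at low pulse rates

Here we prove Theorem 2. Take $I=-\kappa^2$ with $\kappa>0$ and $F(\{2\kappa\})=0$, and let $Q_\rho$ be a stationary law. As in Sec. III C, any weak limit $Q_0$ for $\rho\to0$ is invariant under the noiseless flow. It is therefore supported on the two equilibria $\pm\kappa$.

The flow cannot enter the interval $O=(\kappa-\delta,\kappa+\delta)$ when $\delta<\kappa$. So a neuron found in $O$ was in $O$ just after its last pulse. Conditioning on the time of that pulse gives $Q_\rho(O)\le(Q_\rho*F)(O)$. Letting $\rho\to0$ and then $\delta\to0$, we find
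$$
Q_0(\{\kappa\})\le F(\{2\kappa\})+F(\{0\})=0 .
$$
Hence $Q_\rho$ converges to the point mass at $-\kappa$.

The indicator of $V>\kappa$ changes only at pulses and at spikes, and each spike lowers it by one. Stationarity then gives
$$
\frac{R(-\kappa^2)}\rho=(Q_\rho*F)\big((\kappa,\infty)\big)-Q_\rho\big((\kappa,\infty)\big)\ \xrightarrow[\rho\to0]{}\ F\big((2\kappa,\infty)\big).
$$

If an equivalent heterogeneity $G_\rho$ exists, then
$$
\frac{R(-\kappa^2)}\rho=\frac1\pi\int_0^\infty\sqrt{(1-\kappa^2/h)_+}\;M_\rho(dh),\qquad M_\rho(dh)=\frac{\sqrt h\,G_\rho(dh)}\rho .
$$
The left-hand side is at most $1$, and $\kappa$ can be arbitrarily small. The measures $M_\rho$ are therefore uniformly bounded on compact subsets of $(0,\infty]$. A subsequence converges vaguely there to a measure $M$, and
$$
F\big((2\kappa,\infty)\big)=\frac1\pi\int_{(0,\infty]}\sqrt{(1-\kappa^2/h)_+}\;M(dh)
$$
for all but countably many $\kappa>0$. The left-hand side is monotone and the right-hand side is continuous, so the identity holds for every $\kappa>0$. Letting $\kappa\to\infty$ shows that $M(\{\infty\})=0$. Equation (15) follows with $\Lambda(dh)=M(dh)/\sqrt h$. ∎
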